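# Optimal Scaling for the Spectral Gap of the Proximal Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Metropolis-adjusted Langevin algorithm (proximal MALA) is recommended for two reasons: it has the same $N^{-1/3}$ scaling as MALA in stationarity, and it can remain geometrically ergodic on light-tailed targets. We ask how it should be scaled to optimize the geometric rate itself. For smooth, strongly log-concave product targets, with curvature allowed to grow exponentially, we show that the spectral gap at step size $\delta=o(N^{-1/3})$ is asymptotic to $\min\{\lambda_\pi\delta,\,e^{-c_*N\delta^2}\}$. Here $\lambda_\pi$ is the gap of the Langevin diffusion and $c_*$ is explicit. The optimal step size is asymptotic to $\sqrt{\log N/(2c_*N)}$, and the corresponding acceptance rate tends to one. The same law holds for MALA when the curvature is bounded, with a different $c_*$, and the proximal algorithm can be better by an arbitrarily large factor. We also show that proximal MALA is geometrically ergodic for every positive strongly log-concave density on $\mathbb R^N$ if and only if $N\le2$. A mild growth condition, satisfied by Poisson regression with a Gaussian prior, restores geometric ergodicity in every dimension.

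**Keywords:** Markov chain Monte Carlo, proximal operators, optimal scaling, spectral gap, geometric ergodicity.

## 1 Introduction

Let $\pi^N\propto e^{-U}$ be a probability density on $\mathbb R^N$. Langevin algorithms sample from $\pi^N$ by discretizing the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$. From the state $x$ they propose
$$y=p(x)+\xi,\qquad p(x)=x-\delta g(x),\qquad \xi\sim \mathrm N(0,2\delta I_N),\tag{1}$$
where $g$ approximates $\nabla U$. The proposal is accepted with probability $\alpha(x,y)=1\wedge e^{Q(x,y)}$, where
$$Q(x,y)=U(x)-U(y)-\frac{|x-p(y)|^2-|y-p(x)|^2}{4\delta}.\tag{2}$$
The choice $g=\nabla U$ gives MALA. For product targets, Roberts and Rosenthal (1998) obtained a diffusion limit in stationarity at the scale $\delta=\ell N^{-1/3}$, and showed that its speed is greatest at acceptance rate $0.574$. Pillai, Stuart and Thiéry (2012) extended this to perturbations of Gaussian measures.

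### 1.1 The proximal algorithm

For convex $U$, let $\mathrm{Prox}^\lambda(x)$ be the minimizer of $U(\cdot)+|\cdot-x|^2/(2\lambda)$, and let $\mathrm{Prox}^0$ be the identity. Proximal MALA (Pereyra, 2016) takes $p=\mathrm{Prox}^\delta$ in (1). We label MALA by $r=0$ and proximal MALA by $r=1$. In both cases $g(x)$ is a subgradient of $U$ at $\mathrm{Prox}^{r\delta}(x)$.

Pillai (2024) showed that the proximal algorithm keeps the scale $N^{-1/3}$ and the rate $0.574$ for Gaussian products and for a class of measures on Hilbert space. Crucinio et al. (2023) treated general smooth products and the Laplace distribution.

### 1.2 Motivation

To show what a diffusion limit leaves out, Pillai (2024) considers the Poisson posterior with potential
$$V(x)=\tfrac12x^2-x+e^x.\tag{3}$$
He conjectures that proximal MALA is geometrically ergodic for this target while MALA is not, although he expects the two to have the same optimal scaling. This suggests posing the scaling problem for a quantity that does see the difference, the spectral gap
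$$\mathrm{Gap}_N(\delta)=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_{\pi^N}(f)},\qquad \mathcal E(f)=\frac12\int\mathbb E_x\big[\alpha(x,y)(f(y)-f(x))^2\big]\,\pi^N(dx).$$
The largest asymptotic variance of an ergodic average, over observables of variance one, is $2/\mathrm{Gap}_N(\delta)-1$. We ask when the gap of proximal MALA is positive, how large it is, and which $\delta$ maximizes it.

### 1.3 Summary of the results

1. For a class of product targets that includes products of (3), Theorem 4 determines the gap up to a factor $1+o(1)$ whenever $N\delta^3\to0$. Corollary 5 optimizes it over all $\delta>0$.
2. For general strongly convex $U$, not necessarily differentiable, Theorem 7 shows that proximal MALA is always geometrically ergodic in dimensions one and two. In dimension three it can fail to be so at every step size. The theorem also gives a sufficient condition in all dimensions.

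Theorem 7 contains the proximal half of Pillai's conjecture. The half concerning MALA follows from Roberts and Tweedie (1996, Theorem 4.2).

### 1.4 An informal explanation of the scale

The gap has two obstructions. A smooth function of one coordinate relaxes at rate at most about $\lambda_\pi\delta$. The indicator of a small ball around $x$ relaxes at the rate at which proposals from $x$ are accepted. When $N\delta^3$ is small, $Q(x,y)$ is nearly deterministic and close to $\delta^2\sum_jm(x_j)$, for a function $m$ with $\pi$-mean zero. Typical states therefore accept almost every proposal, but the worst state accepts with probability about $e^{-c_*N\delta^2}$, where $c_*=-\min m$. The two rates balance at $\delta^2\sim\log N/(2c_*N)$. The main work is to show that nothing is slower, even by a constant factor.

### 1.5 Earlier work

The scale $N^{-1/2}$ arises in the transient phase of MALA (Christensen, Roberts and Rosenthal, 2005). For $r=0$, the function $m$ appears in that context in Jourdain, Lelièvre and Miasojedow (2014). Lee, Shen and Tian (2021), building on Chewi et al. (2021), used the two obstructions above to bound the gap of MALA on certain Gaussians by $O(\sqrt{\log N/N})$.

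For strongly convex $U$ with Lipschitz gradient and fixed condition number, Qin (2026) proves a lower bound of order $1/N$ for MALA at a fixed step size, and of order $(N\log N)^{-1/2}$ with a random step size; see also Liu and Tong (2026). Those bounds need no product structure, but they exclude (3) and do not identify the gap. Power (2026) studies the random walk algorithm on steep potentials. We know of no earlier exact high-dimensional asymptotics for the gap of MALA or proximal MALA.

Pereyra (2016) proves geometric ergodicity of proximal MALA under a bounded-drift hypothesis, or under a hypothesis on the acceptance region which he verifies for one-dimensional tails $e^{-\gamma|x|^\beta}$. Dobson et al. (2026) study a different algorithm, based on the implicit midpoint rule. They prove geometric ergodicity when the leading term of $U$ is a radial power, and give a target on which the acceptance probability degenerates.

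### 1.6 Notation

We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation over the proposal (1), and $\alpha(x)=\mathbb E_x\alpha(x,y)$. The norm of $L^2(\pi^N)$ is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the one-dimensional potential.

## 2 A First Example: Independent Gaussians

For $U(x)=|x|^2/2$ and $r=1$, we have $p(x)=x/(1+\delta)$, and (2) becomes
$$Q(x,y)=k\,(|x|^2-|y|^2),\qquad k=\frac{\delta(3+2\delta)}{4(1+\delta)^2}.$$
Hence $\alpha(0)=(1+4k\delta)^{-N/2}=\exp(-\tfrac32N\delta^2+O(N\delta^3))$. For MALA, $k=\delta/4$ and the constant $\frac32$ becomes $\frac12$. Corollary 5 will show that the optimal gaps are asymptotic to $\sqrt{\log N/(3N)}$ and $\sqrt{\log N/N}$ respectively. For other targets the worst state need not be the mode, and the ranking can be reversed.

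## 3 Product Target Measures

Let $\pi\propto e^{-V}$ on $\mathbb R$ and $\pi^N=\pi^{\otimes N}$.

**Assumptions 1.** *The potential $V$ is $C^6$, and there are constants $\rho,A>0$ such that*
$$V''\ge\rho,\qquad |V^{(k)}|\le AV''\quad(3\le k\le6).$$
*When $r=0$, and only then, we also assume $L=\sup V''<\infty$.*

For $r=1$ this covers (3) and $x^2+x^4$. In proofs we translate so that $V(0)=V'(0)=0$. Define
$$m=\big(\tfrac12+r\big)V''\big(V'^2-V''\big)-(1+r)V'V'''+\tfrac12V^{(4)},\qquad c_*=-\min_{\mathbb R} m.\tag{4}$$
Let $\lambda_\pi$ be the infimum of $\int\phi'^2d\pi/\mathrm{Var}_\pi(\phi)$ over nonconstant Lipschitz $\phi$. By tensorization and the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014), every Lipschitz $f$ satisfies
$$\lambda_\pi\mathrm{Var}_{\pi^N}(f)\le\|\nabla f\|^2,\qquad \mathrm{Ent}_{\pi^N}(f^2)\le\frac2\rho\|\nabla f\|^2.\tag{5}$$

**Lemma 2 (Properties of $V$).** *Put $W=V''(1+V'^2)$. Under Assumptions 1:*

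1. *$V''(x+u)\le e^{A|u|}V''(x)$ and $V''\lesssim1+|V'|$. The functions $V'$ and $W$ have all moments under $\pi$.*
2. *$|m|+|m'|+|W'|\lesssim W$, and $m\ge W/4$ outside a compact set.*
3. *$\int m\,d\pi=0$, the minimum in (4) is attained, and $c_*>0$.*

*Proof.* The first inequality follows from $|(\log V'')'|\le A$. Integrating $|V'''|\le AV''$ from $0$ gives $V''\le V''(0)+A|V'|$. Integrating again gives $|V'(x)|\le V''(0)|x|+AV(x)\lesssim1+V(x)$, which yields the moments.

Item 2 follows by bounding each term with item 1 and Assumptions 1. In particular $m/V''=(\frac12+r)V'^2+O(1+|V'|)$.

Finally, $me^{-V}=-(\chi e^{-V})'$ with $\chi=(\frac12+r)V'V''-\frac12V'''$. So $m$ has mean zero. As it is continuous and positive outside a compact set, it attains a negative minimum. ∎

## 4 The Acceptance Ratio

In this section $U$ is any finite convex potential, continuously differentiable if $r=0$. The function $\alpha(x)$ is continuous. Indicators of shrinking balls $B$ satisfy $\mathcal E(1_B)\le\int_B\alpha\,d\pi^N$, so
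$$\mathrm{Gap}_N(\delta)\le\inf_x\alpha(x).\tag{6}$$

For a state $x$ and a proposal $y=p(x)+\xi$, put
$$z=\mathrm{Prox}^{r\delta}(x),\quad s=\delta g(x),\quad w=y-x=\xi-s,\quad v=\delta\big(g(y)-g(x)\big),$$
$$D(u)=U(z+u)-U(z)-\langle g(x),u\rangle .$$
The function $D$ is convex and nonnegative, and $D(0)=0$.

**Lemma 3.** *We have*
$$Q(x,y)=D(rs)-D(rs+w)-\frac{2\langle v,2s-\xi\rangle+|v|^2}{4\delta}.\tag{7}$$
*For proximal MALA, at every step size,*
$$Q(x,y)\ge D(s)-D(\xi)-\frac{|\xi|^2}{12\delta}.\tag{8}$$

*Proof.* Since $x=z+rs$, we have $U(x)-U(y)=D(rs)-D(rs+w)+\langle s,s-\xi\rangle/\delta$. Also $x-p(y)=2s-\xi+v$. Substituting both into (2) gives (7).

If $r=1$, the map $\delta g=I-\mathrm{Prox}^\delta$ is firmly nonexpansive (Bauschke and Combettes, 2011, Chapter 12), that is, $|v|^2\le\langle v,w\rangle$. Since $2s-\xi=\xi-2w$, the numerator in (7) is at most $2\langle v,\xi\rangle-3|v|^2\le|\xi|^2/3$. ∎

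## 5 Main Results

**Theorem 4 (The spectral gap).** *Let Assumptions 1 hold. For every $\theta\in(0,1)$ there are $C,\delta_0>0$, depending on $\theta$ and $V$, such that for $\delta\le\delta_0$ and $1\le N\le\delta^{-4}$,*
$$(1-\theta)\min\big\{\lambda_\pi\delta,\ e^{-c_*N\delta^2-CN\delta^3}\big\}\le\mathrm{Gap}_N(\delta)\le\min\big\{(1+\theta)\lambda_\pi\delta,\ e^{-c_*N\delta^2+CN\delta^3}\big\}.$$
*The upper bound holds for all $N$.*

**Corollary 5 (Optimal scaling).** *Let Assumptions 1 hold and let $N\to\infty$.*

1. *If $N\delta^3\to0$, then $\mathrm{Gap}_N(\delta)\sim\min\{\lambda_\pi\delta,e^{-c_*N\delta^2}\}$.*
2. *For fixed $\ell>0$, $\log\mathrm{Gap}_N(\ell N^{-1/3})=-c_*\ell^2N^{1/3}+O_\ell(1)$.*
3. *With $\delta_N^*=\sqrt{\log N/(2c_*N)}$,*
$$\sup_{\delta>0}\mathrm{Gap}_N(\delta)\sim\lambda_\pi\delta_N^*.$$
*This is achieved asymptotically by $\delta^2=(\log N-2\log\log N)/(2c_*N)$. Every sequence achieving it has $\delta\sim\delta_N^*$ and $\int\alpha\,d\pi^N\to1$.*

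If the chain is given the vanishing holding probability $\lambda_\pi\delta$, its spectrum lies above $-1+2\lambda_\pi\delta$. The same asymptotics then describe its rate of convergence in $L^2(\pi^N)$.

**Remark 6.** For the Poisson target (3), numerical minimization in (4) gives $c_*\approx8.31$ for proximal MALA, whereas MALA has gap zero.

The proximal algorithm can also win when the curvature is bounded. Take $\psi\in C_c^\infty$ with $\min\psi^{(4)}=-2$, fix $b\ge1$, and let $V(x)=x^2/2+b^2\varepsilon^4\psi((x-b)/\varepsilon)$. As $\varepsilon\to0$, uniformly in $x$,
$$m(x)=\big(\tfrac12+r\big)(x^2-1)+\tfrac12b^2\psi^{(4)}\big((x-b)/\varepsilon\big)+o(1).$$
So $c_*\to(b^2+1)/2$ for MALA and $c_*\to3/2$ for proximal MALA. The limiting ratio of the optimal gaps tends to $\sqrt{(b^2+1)/3}$, which can be arbitrarily large.

The second theorem assumes neither product structure nor smoothness.

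**Theorem 7 (Geometric ergodicity).** *Let $U:\mathbb R^N\to\mathbb R$ be strongly convex, with $\min U=0$. Proximal MALA is geometrically ergodic for every $\delta>0$ if either*

*(a) $N\le2$, or*

*(b) there is $C$ such that $U(x+u)\le C(1+U(x))$ for all $x$ and all $|u|\le1$.*

*For every $N\ge3$ there is a strongly convex $U\in C^\infty(\mathbb R^N)$ for which proximal MALA has gap zero, and is not geometrically ergodic, for every $\delta>0$.*

**Remark 8.** Condition (b) holds for Poisson regression with any covariates $a_i$ and a Gaussian prior, with or without an $\ell^1$ penalty, because then $1+U(x)$ is comparable to $1+|x|^2+\sum_ie^{\langle a_i,x\rangle}$.

### 5.1 Strategy of the proofs

Theorem 7 rests on (8) and the geometry of the sublevel sets of $D$. The lower bound of Theorem 4 has three steps.

First, we bound $Q$ from below at every state, by Taylor expansion in the coordinates with small drift and by convexity in the others.

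Second, we replace a test function by a trimmed mean of its values under the proposal. This gives a Lipschitz function whose gradient is controlled by accepted moves, with an asymptotically sharp constant. Transferring a Poincaré inequality by smoothing is also the approach of arXiv:2612.42881, which uses linear kernels. Andrieu et al. (2024) give the route through conductance.

Third, we cut the test function into a bounded part and a peak, as in spectral profile arguments (Goel, Montenegro and Tetali, 2006). The bounded part sees only typical states and relaxes at rate $\lambda_\pi\delta$. The peak relaxes at least at the smallest acceptance rate.

## 6 Proofs of the Main Results

### 6.1 Theorem 4 and Corollary 5

The two bounds of Theorem 4 are Propositions 12 and 13 below. Items 1 and 2 of Corollary 5 follow at once.

For item 3, the stated step size has $e^{-c_*N\delta^2}=N^{-1/2}\log N\gg\delta$, so its gap is asymptotic to $\lambda_\pi\delta_N^*$. It remains to bound the gap at all other step sizes.

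For $\delta\le\delta_N^*$, Theorem 4 gives $\mathrm{Gap}_N(\delta)\le(1+o(1))\lambda_\pi\delta$. Next apply the theorem with $\theta=1/2$, and choose $\delta_1\le\delta_0$ so that $c_*\delta^2-C\delta^3$ increases on $[0,\delta_1]$. For $\delta_N^*\le\delta\le\delta_1$ we obtain $\mathrm{Gap}_N(\delta)=O(N^{-1/2})=o(\delta_N^*)$.

For $\delta\ge\delta_1$, let $q$ be the one-dimensional proposal density. By (6) and $a\wedge b\le\sqrt{ab}$,
$$\mathrm{Gap}_N(\delta)\le\int\alpha\,d\pi^N\le H(\delta)^N,\qquad H(\delta)=\iint\sqrt{\pi(x)q(x,y)\pi(y)q(y,x)}\,dx\,dy.$$
Since $q\lesssim\delta^{-1/2}$ and $e^{-V/2}$ is integrable, $H$ is continuous and tends to zero at infinity. By Cauchy–Schwarz, $H(\delta)<1$ unless the one-dimensional $Q$ vanishes identically. With $h=V''(0)$ and $k=g'(0)=h/(1+r\delta h)$, formula (7) gives
$$Q(0,y)=-\Big(\frac{h-k}2+\frac{\delta k^2}4\Big)y^2+o(y^2),$$
which is not identically zero. Thus $\sup_{\delta\ge\delta_1}H(\delta)<1$.

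These bounds identify the supremum and force $\delta\sim\delta_N^*$ along optimal sequences. For such sequences $N\delta^{17/8}\to0$, so Proposition 10 gives $\int\alpha\,d\pi^N\to1$. ∎

### 6.2 Theorem 7: sufficiency

Here constants may depend on $U$ and $\delta$, but not on $x$. Let $U$ be $\rho$-strongly convex with its minimum at $0$, and write $g=g(x)$. Then
$$D(s)\ge\tfrac\rho2|s|^2,\qquad \rho|z|^2\le\langle g,z\rangle,\qquad 0\le U(z)\le\langle g,z\rangle\le|g|^2/\rho.$$
Consequently
$$|s|\ge\rho\delta|z|,\qquad |g|+\langle g,z\rangle+U(z)\lesssim1+D(s).\tag{9}$$

We claim that for each $x$ there is a set $\Omega_x$, contained in a fixed ball and with volume bounded below, on which $D\lesssim1+D(s)$.

Under (b), take the unit ball. There $D(u)\le U(z+u)+|g|$, and (9) applies.

Under (a), note that for $|u|\le1$,
$$D(u-z)\le U(u)+|g|+\langle g,z\rangle\lesssim1+D(s).$$
So $D\lesssim1+D(s)$ on the convex hull $\mathcal K$ of $0$, $s$ and the ball $B(-z,1)$. If $z=0$ or $|s|\le1$, then $|z|\le1/(\rho\delta)$ and we take $\Omega_x=B(-z,1)$. Otherwise write $\hat u=u/|u|$ and put
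$$t=\frac{|s|}{|s|+|z|}\ge\frac{\rho\delta}{1+\rho\delta},\qquad k=(1-t)s-tz=t|z|(\hat s-\hat z).$$
Then $B(k,t)\subset\mathcal K$. If $|k|\le1$, take $\Omega_x=B(k,t)$. This always happens when $N=1$, since then $\hat s=\hat z$. If $N=2$ and $|k|>1$, then $\mathcal K$ contains the triangle with vertices $0,\hat s,\hat k$. Because $\langle s,z\rangle>0$, its angle at $0$ lies in $[\pi/4,\pi/2]$. Its area is therefore at least $2^{-3/2}$, and we take it as $\Omega_x$. This proves the claim.

Choose $C_1\ge1$ with $D\le C_1(1+D(s))$ on $\Omega_x$. By convexity, $D\le1+D(s)$ on $\Omega_x/C_1$. By (8), $Q$ is bounded below when $\xi\in\Omega_x/C_1$, and this event has probability bounded below. Hence $\alpha_*=\inf_x\alpha(x)>0$.

Since $|p(x)|\le|x|/(1+\rho\delta)$, the transition kernel $\mathsf P$ and the function $\mathcal V(x)=e^{|x|}$ satisfy
$$\mathsf P\mathcal V(x)\le(1-\alpha_*)\mathcal V(x)+e^{|x|/(1+\rho\delta)}\,\mathbb Ee^{|\xi|}\le(1-\alpha_*/2)\mathcal V(x)+C_2.$$
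The density of accepted moves is continuous and positive, so the chain is irreducible and aperiodic and compact sets are small. The drift criterion (Meyn and Tweedie, 1993, Theorem 15.0.1) gives geometric ergodicity. ∎

### 6.3 Theorem 7: the counterexample

In three dimensions the triangle above has no volume, and we can confine the acceptable proposals to a thin neighbourhood of its plane. Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$. Define recursively $B_n=\sum_{k<n}M_k$ and $M_n=(n^2+B_n)^3$, and put
$$U(x)=\frac12\Big(x_1^2+(x_2-x_1)^2+\sum_{j\ge3}x_j^2\Big)+\sum_{n\ge1}M_n\,\phi(x_1-n^2+nx_3^2).$$
The sum is locally finite and its terms are convex. So $U$ is smooth and strongly convex.

At $z^{(n)}=(n^2,2n^2+B_n,0,\dots,0)$ we have $\nabla U=(n^2+B_n)e_2$. Hence $z^{(n)}=\mathrm{Prox}^\delta(x^{(n)})$ for $x^{(n)}=z^{(n)}+\delta(n^2+B_n)e_2$. The terms of index at least $n$ vanish at $x^{(n)}$, and the earlier ones sum to at most $n^2B_n$. Thus $U(x^{(n)})\le C_\delta M_n^{2/3}$.

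For almost every $\xi$ and all large $n$,
$$U(z^{(n)}+\xi)\ge M_n\phi(\xi_1+n\xi_3^2)\ge M_n.$$
By (2), $Q(x^{(n)},z^{(n)}+\xi)\le C_\delta M_n^{2/3}-M_n+|\xi|^2/(4\delta)\to-\infty$. So $\alpha(x^{(n)})\to0$, and the gap is zero by (6). A reversible geometrically ergodic chain has a positive gap (Roberts and Rosenthal, 1997), which completes the proof. ∎

## 7 Key Estimates

Assumptions 1 hold throughout, and $\delta$ is small. In particular, the one-dimensional map $p$ is increasing and $1$-Lipschitz, and $|g|\le|V'|$. Put $\tau=\delta^{1/3}$.

### 7.1 The log ratio in one coordinate

Let $\bar{\mathbb E}$ and $\overline{\mathrm{Var}}$ denote mean and variance conditional on $|\xi|\le\tau$. Put $\sigma=\sigma(x)=\delta+|s|$.

**Lemma 9.** *Let $N=1$. There is a constant $K$ such that, for small $\delta$ and all $x$:*

1. *If $|s|>K\tau$ and $|\xi|\le\tau$, then $Q\ge0$.*
2. *If $|s|\le K\tau$, then $\;|\bar{\mathbb E}Q-\delta^2m(x)|+\overline{\mathrm{Var}}\,Q\lesssim\delta^2\sigma W(x)$.*

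*Proof.* Write $h=V''(z)$.

*Item 1.* For $r=1$ take $K=2$. Then $v=tw$ for some $t\in[0,1]$. The numbers $-w$ and $2s-\xi$ have the same sign, and $|2s-\xi|\ge|w|$. So the numerator in (7) is nonpositive. By Lemma 2, for small $\delta$,
$$D(s)\ge D(2\tau\,\mathrm{sgn}\,s)\ge2he^{-2A\tau}\tau^2\ge\tfrac12he^{A\tau}\tau^2\ge D(\xi).$$

For $r=0$, write $v=\delta\kappa w$ with $\rho\le\kappa\le L$. Then (7) reads
$$Q=\big[V(x)-V(y)+V'(y)w\big]-\tfrac12\kappa w\xi-\tfrac14\delta\kappa^2w^2.$$
The bracket is at least $\rho w^2/2$. So $Q\ge0$ if $\delta\le\rho/L^2$ and $K=1+2L/\rho$.

*Item 2.* Put $\eta=\delta h$. Lemma 2 gives
$$\eta\lesssim\sigma\lesssim\delta^{1/3},\qquad h\sigma^2\asymp\delta^2W(z)\asymp\delta^2W(x).\tag{10}$$
Let $b(u)=V''(z+u)/h$. Its $C^4$ norm on $[-1,1]$ is bounded uniformly in $z$. Set $b_k=b^{(k)}(0)$ and
$$I(u)=\int_0^1(1-t)b(tu)\,dt,\qquad J(u)=\int_0^1b(tu)\,dt.$$
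Then $D(u)=hu^2I(u)$. If $z+u=\mathrm{Prox}^{r\delta}(y)$, then $v=\eta uJ(u)$ and $w=u+r\eta uJ(u)$. Therefore $v=\eta\beta w$, where $\beta=J(u)/(1+r\eta J(u))$.

Regard $w$ and $\eta$ as independent variables. By the implicit function theorem, $\beta$ is a $C^4$ function of $(w,\eta)$ on a fixed neighbourhood of the origin, with bounds uniform in $z$. Formula (7) becomes
$$Q/h=rs^2I(s)-(rs+w)^2I(rs+w)+\beta w\big(\tfrac12\xi-s\big)-\tfrac14\eta\beta^2w^2.\tag{11}$$

Expand $I$ and $\beta$ to degree three, with remainders of order four, and substitute $w=\xi-s$. Give $\xi$ weight one and give $s,\eta$ weight two. Up to terms of weight at least three,
$$I(u)=\tfrac12+\tfrac{b_1}6u+\tfrac{b_2}{24}u^2,\qquad\beta=1+\tfrac{b_1}2w+\tfrac{b_2}6w^2-r\eta.$$
The terms of weight two in (11) cancel, and we obtain
$$Q/h=P_3+P_4+P_5+O\big((\sigma+\xi^2)^3\big).$$
Here $P_k$ is a polynomial of weight $k$ with uniformly bounded coefficients, and
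$$P_3=-\big(\tfrac12+r\big)s\xi+\tfrac{b_1}{12}\xi^3,\qquad P_4=\big(\tfrac12+r\big)s^2-\tfrac{1+r}2b_1s\xi^2+\tfrac{b_2}{24}\xi^4-\tfrac{1+2r}4\eta\xi^2.$$

The polynomials $P_3$ and $P_5$ are odd in $\xi$. Moreover $\bar{\mathbb E}\xi^2=2\delta+O(\delta^3)$, $\bar{\mathbb E}\xi^4=12\delta^2+O(\delta^3)$, and $\bar{\mathbb E}|\xi|^k\lesssim\delta^{k/2}$ for $k\le12$. Since $s=\delta V'(z)$, this gives
$$\bar{\mathbb E}Q=\delta^2m(z)+O(h\sigma^3).$$
By Lemma 2, $|m(z)-m(x)|\lesssim|s|W(x)$. Together with (10), this proves the estimate of the mean.

Every monomial of $P_3+P_4+P_5$ that contains $\xi$ has conditional $L^2$ norm $O(\sqrt\delta\,\sigma)$. So does the remainder, because $\sigma^2\lesssim\sqrt\delta$. Thus $\overline{\mathrm{Var}}\,Q\lesssim h^2\delta\sigma^2=\eta h\sigma^2$, and (10) applies again. ∎

### 7.2 Acceptance at every state

**Proposition 10.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon,\delta_\varepsilon>0$ with the following property. If $\delta\le\delta_\varepsilon$ and $N\le\delta^{-4}$, there is a measurable $\omega:\mathbb R^N\to(0,1]$ such that:*

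1. *$\mathbb P_x(\alpha(x,y)\ge\omega(x))\ge1-\varepsilon$ for every $x$.*
2. *$\omega\ge\omega_0:=\exp(-\varepsilon-c_*N\delta^2-C_\varepsilon N\delta^3)$ everywhere.*
3. *$\omega\ge\omega_1:=\exp(-2\varepsilon-N\delta^{17/8})$ outside a set of $\pi^N$-measure at most $\exp(-\delta^{-7/4})$.*

*Proof.* The event $\max_j|\xi_j|\le\tau$ has probability at least $1-2Ne^{-\tau^2/(4\delta)}\ge1-\varepsilon/2$. Condition on it; the coordinates remain independent.

Let $\mathcal J=\{j:\delta|g(x_j)|\le K\tau\}$ and $S=\delta^2\sum_{j\in\mathcal J}\sigma(x_j)W(x_j)$. By Lemma 9, $Q(x,y)\ge\sum_{j\in\mathcal J}Q(x_j,y_j)$. For a constant $C_0$, this sum has mean at least $\delta^2\sum_{\mathcal J}m(x_j)-C_0S$ and variance at most $C_0S$.

Put $\Lambda=C_0/\varepsilon^2$. By Chebyshev's inequality, the sum falls more than $\varepsilon+\Lambda S$ below its mean with probability at most $C_0S/(\varepsilon+\Lambda S)^2\le\varepsilon/4$. Hence item 1 holds with
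$$\omega(x)=1\wedge\exp\Big(-\varepsilon+\delta^2\sum_{j=1}^Nm_\delta(x_j)\Big),\qquad m_\delta=\big(m-(C_0+\Lambda)\sigma W\big)1_{\{\delta|g|\le K\tau\}}.$$

For the rest of this proof, constants may depend on $\varepsilon$. Outside the compact set of Lemma 2 we have $m_\delta\ge0$ for small $\delta$, because $\sigma\lesssim\delta^{1/3}$ wherever the indicator is nonzero. On that compact set, $\sigma W=O(\delta)$. So $m_\delta\ge-c_*-C_\varepsilon\delta$, which is item 2.

For item 3, observe that
$$|m_\delta-m|\lesssim\delta(1+|V'|)W+W1_{\{|V'|>K\delta^{-2/3}\}}.$$
By Lemma 2, $\int m_\delta\,d\pi=O(\delta)$ and $\int m_\delta^2\,d\pi=O(1)$. Under $\pi^N$, the variables $X_j=m_\delta(x_j)+c_*+1$ are i.i.d. and nonnegative. Chernoff's bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives
$$\pi^N\Big(\sum_j(X_j-\mathbb EX_j)\le-u\Big)\le\exp\Big(-\frac{u^2}{2N\,\mathbb EX_1^2}\Big).$$
For small $\delta$, the event $\{\omega<\omega_1\}$ implies this deviation with $u=\delta^{-2}(\varepsilon+\frac12N\delta^{17/8})$. Since $u^2/N\ge2\varepsilon\delta^{-15/8}$, item 3 follows. ∎

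### 7.3 Smoothing by trimmed means

The next lemma uses only that $p$ is $1$-Lipschitz on $\mathbb R^N$.

**Lemma 11.** *For every $\theta\in(0,1)$ there are $\varepsilon\in(0,\theta)$ and $C_\theta<\infty$, depending only on $\theta$, with the following property. Let $f$ be bounded and Borel, let $E_x$ be events with $\mathbb P_x(E_x)\ge1-\varepsilon$, and put*
$$e_f(x)=\mathbb E_x\big[1_{E_x}(f(y)-f(x))^2\big].$$
*Then there is a bounded Lipschitz function $\tilde f$ such that:*

1. *$2\delta|\nabla\tilde f|^2\le(1+\theta)e_f$ almost everywhere.*
2. *$|f-\tilde f|^2\le C_\theta e_f$.*
3. *If $f\ge0$, then $\tilde f\ge0$ and $\mathbb P_x(f(y)>C_\theta\tilde f(x))\le\theta$.*

*Proof.* Let $F_x(t)=\inf\{a:\mathbb P_x(f(y)\le a)\ge\Phi(t)\}$. This is nondecreasing in $t$. If $G$ is a standard normal variable, $F_x(G)$ has the law of $f(y)$ under $\mathbb P_x$.

Put $d=|x-x'|/\sqrt{2\delta}$. The Neyman–Pearson lemma for two Gaussians with the same covariance shows that $\mathbb P_x(y\in B)\ge\Phi(t+d)$ implies $\mathbb P_{x'}(y\in B)\ge\Phi(t)$. Applying this to sublevel sets of $f$, and then exchanging $x$ and $x'$, gives
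$$F_x(t-d)\le F_{x'}(t)\le F_x(t+d).\tag{12}$$

Fix $T>1$, let $\gamma=\mathbb P(|G|\le T)$, and define
$$\tilde f(x)=\gamma^{-1}\mathbb E\big[F_x(G)1_{\{|G|\le T\}}\big].$$
Let $\kappa_x$ be the projection of $\mathbb R$ onto the interval $[F_x(-T-1),F_x(T+1)]$, and put $\bar F_x=\kappa_x\circ F_x$. For $d\le1$, (12) and monotonicity give
$$\gamma\big(\tilde f(x')-\tilde f(x)\big)\le\mathbb E\big[\bar F_x(G+d)-\bar F_x(G)\big]=\mathrm{Cov}\big(\bar F_x(G),e^{dG-d^2/2}\big).$$
The right side is at most $\big((e^{d^2}-1)\mathrm{Var}\,\bar F_x(G)\big)^{1/2}$. Using $-d$ gives the same bound for the opposite difference. So $\tilde f$ is Lipschitz, and
$$2\delta\gamma^2|\nabla\tilde f(x)|^2\le\mathrm{Var}\,\bar F_x(G)\quad\text{a.e.}\tag{13}$$

Let $\nu=\Phi(-T-1)$ and
$$\Delta=\max\{F_x(T+1)-f(x),\ f(x)-F_x(-T-1)\}.$$
Then $\mathbb P_x(|f(y)-f(x)|\ge\Delta)\ge\nu$. If $\varepsilon\le\nu/2$, it follows that $e_f(x)\ge\nu\Delta^2/2$. Since $|\tilde f(x)-f(x)|\le\Delta$, item 2 holds.

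Next, $\bar F_x(G)$ has the law of $\kappa_x(f(y))$, and
$$|\kappa_x(f(y))-\kappa_x(f(x))|\le\min\{|f(y)-f(x)|,\Delta\}.$$
Therefore $\mathrm{Var}\,\bar F_x(G)\le e_f(x)+\varepsilon\Delta^2\le(1+2\varepsilon/\nu)e_f(x)$. Taking $T$ large and then $\varepsilon$ small, (13) gives item 1.

If $f\ge0$, then $\tilde f(x)\ge(\Phi(T)-\Phi(T-1))F_x(T-1)\ge0$. Also $\mathbb P_x(f(y)>F_x(T-1))\le\Phi(1-T)$, which is at most $\theta$ for large $T$. This is item 3. ∎

### 7.4 The lower bound

**Proposition 12.** *The lower bound of Theorem 4 holds.*

*Proof.* Fix $\theta\in(0,1/8)$. Take $\varepsilon$ from Lemma 11 and $\omega$ from Proposition 10. Below, constants may depend on $\theta$, and $\delta$ is small in terms of $\theta$ and $V$ only. We use Lemma 11 with $E_x=\{\alpha(x,y)\ge\omega(x)\}$. Then every bounded $f$ satisfies
$$\int\omega\,e_f\,d\pi^N\le2\mathcal E(f).\tag{14}$$

*Step 1: splitting the test function.* By density it suffices to treat bounded $f$ with mean zero and $\|f\|=1$. Let $n=\lceil\delta^{-3/2}\rceil$. Since $\sum_k2^k(|f|-2^k)_+\le2f^2$, there is $M\in\{2^{n+1},\dots,2^{2n}\}$ with
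$$M\int(|f|-M)_+\,d\pi^N\le2/n.$$
Let $f_1$ be $f$ clipped to $[-M,M]$, and let $f_2=(|f|-M)_+$. Then $f^2=f_1^2+f_2^2+2Mf_2$ and $|\int f_1\,d\pi^N|\le\int f_2\,d\pi^N$. Moreover the absolute increments of $f_1$ and $f_2$ sum to at most that of $f$. Hence
$$\mathrm{Var}(f_1)+\|f_2\|^2\ge1-8/n,\qquad\mathcal E(f_1)+\mathcal E(f_2)\le\mathcal E(f).\tag{15}$$

*Step 2: the bounded part.* We have $e_{f_1}\le4M^2\le4\cdot16^n$. By (14) and item 3 of Proposition 10,
$$\int e_{f_1}d\pi^N\le\frac{2\mathcal E(f_1)}{\omega_1}+4\cdot16^n\exp(-\delta^{-7/4})\le\frac{2\mathcal E(f_1)}{\omega_1}+\delta^2.$$
Lemma 11 and the Poincaré inequality in (5) give
$$\sqrt{\mathrm{Var}(f_1)}\le\sqrt{\mathrm{Var}(\tilde f_1)}+\|f_1-\tilde f_1\|\le\Big(\sqrt{\frac{1+\theta}{2\lambda_\pi\delta}}+\sqrt{C_\theta}\Big)\Big(\int e_{f_1}d\pi^N\Big)^{1/2}.$$
Therefore
$$\mathrm{Var}(f_1)\le(1+2\theta)\frac{\mathcal E(f_1)}{\lambda_\pi\delta\,\omega_1}+O(\delta).\tag{16}$$

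*Step 3: the peak.* The set $B=\{f_2>0\}$ has measure at most $M^{-2}\le e^{-n}$. Apply the entropy inequality
$$\int u^2\varphi\,d\pi^N\le\mathrm{Ent}_{\pi^N}(u^2)+\|u\|^2\log\int e^\varphi d\pi^N$$
with $u=\tilde f_2$ and $\varphi=n1_B$. By (5),
$$n\|\tilde f_21_B\|^2\le\frac2\rho\|\nabla\tilde f_2\|^2+\|\tilde f_2\|^2.$$
Put $R=\mathcal E(f_2)/\omega_0$, so that $\int e_{f_2}d\pi^N\le2R$ by (14). Lemma 11 and $1/(n\delta)\le\sqrt\delta$ now give
$$\|\tilde f_21_B\|^2\lesssim\sqrt\delta\,\big(R+\|f_2\|^2\big).\tag{17}$$

With $\mathbb P_x$-probability at least $1-2\theta$, both $\alpha(x,y)\ge\omega_0$ and $f_2(y)\le C_\theta\tilde f_2(x)$. By reversibility,
$$\mathcal E(f_2)=\int\mathbb E_x\big[\alpha(x,y)(f_2(x)-f_2(y))_+^2\big]\pi^N(dx)\ge(1-2\theta)\,\omega_0\,\big\|(f_2-C_\theta\tilde f_2)_+\big\|^2.$$
Since $f_2\le(f_2-C_\theta\tilde f_2)_++C_\theta\tilde f_21_B$, combining this with (17) yields
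$$\|f_2\|\le\sqrt{R/(1-2\theta)}+O(\delta^{1/4})\big(\sqrt R+\|f_2\|\big).$$
For small $\delta$ we conclude that
$$\|f_2\|^2\le\frac{\mathcal E(f_2)}{(1-3\theta)\,\omega_0}.\tag{18}$$

*Step 4: conclusion.* By (15), (16) and (18),
$$\mathcal E(f)\ge(1-4\theta)\min\{\lambda_\pi\delta\,\omega_1,\ \omega_0\}.$$
If $N\delta^{17/8}\le\theta$, then $\omega_1\ge e^{-3\theta}$. Otherwise $N\delta^2>\theta\delta^{-1/8}$, and for small $\delta$ we have $\lambda_\pi\delta\,\omega_1\ge e^{-c_*N\delta^2}\ge\omega_0$. In both cases
$$\mathrm{Gap}_N(\delta)\ge(1-4\theta)e^{-3\theta}\min\big\{\lambda_\pi\delta,\ e^{-c_*N\delta^2-C_\varepsilon N\delta^3}\big\}.$$
Since $\theta$ can be taken arbitrarily small, the proposition follows. ∎

### 7.5 The upper bound

**Proposition 13.** *The upper bound of Theorem 4 holds for all $N$.*

*Proof.* Let $f(x)=\phi(x_1)$ with $\phi$ Lipschitz. With $x_1\sim\pi$ and an independent standard normal $G$,
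$$\frac{\mathcal E(f)}\delta\le\frac1{2\delta}\,\mathbb E\big(\phi(x_1-\delta g(x_1)+\sqrt{2\delta}\,G)-\phi(x_1)\big)^2.$$
The right side does not depend on $N$. It tends to $\int\phi'^2d\pi$ by dominated convergence, since $|g|\le|V'|$. Choosing $\phi$ nearly optimal for $\lambda_\pi$ gives $\mathrm{Gap}_N(\delta)\le(1+\theta)\lambda_\pi\delta$.

Now let $x_*$ minimize $m$, and work in one dimension. For small $\delta$, item 2 of Lemma 9 applies at $x_*$ with $\sigma=O(\delta)$, and $|Q|\le1$ when $|\xi|\le\tau$. Thus
$$\mathbb E_{x_*}\big[e^Q1_{\{|\xi|\le\tau\}}\big]\le1+\bar{\mathbb E}Q+\bar{\mathbb E}Q^2=1-c_*\delta^2+O(\delta^3).$$
If $|\xi|>\tau$, then $|y-x_*|\ge\tau/2$. Since $p$ is increasing and $p(x_*\pm\tau/2)=x_*\pm\tau/2+O(\delta)$, this implies $|p(y)-x_*|\ge\tau/4$. With $q$ the proposal density,
$$\mathbb E_{x_*}\big[e^Q1_{\{|\xi|>\tau\}}\big]=\int_{|\xi|>\tau}\frac{\pi(y)q(y,x_*)}{\pi(x_*)}\,dy\lesssim\delta^{-1/2}e^{-\tau^2/(64\delta)}=O(\delta^3).$$
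By (6) and the independence of the coordinates,
$$\mathrm{Gap}_N(\delta)\le\alpha(x_*,\dots,x_*)\le\big(\mathbb E_{x_*}e^Q\big)^N\le e^{-c_*N\delta^2+CN\delta^3}.\qquad∎$$

## 8 Closing Comments

- Corollary 5 is consistent with the $0.574$ rule, which concerns a single coordinate of the stationary chain. The gap concerns all observables, including indicators of exponentially rare sets. Protecting all of them with one fixed step size changes the relaxation time from order $N^{1/3}$ to order $\sqrt{N/\log N}$.
- Theorem 4 is proved for a fixed one-dimensional potential. Its order of magnitude cannot hold for all strongly log-concave targets, by Theorem 7 for proximal MALA and by Lee, Shen and Tian (2021, Theorem 2) for MALA.
- Sections 7.3 and 7.4 use only (5), the Lipschitz property of $p$, and Proposition 10. A similar acceptance estimate for a dependent target would give the corresponding lower bound. We have not proved one for the Hilbert space algorithm of Pillai (2024).

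## References

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* arXiv:2612.42881.

C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

O. F. Christensen, G. O. Roberts and J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. B*, 2005.

F. R. Crucinio, A. Durmus, P. Jiménez and G. O. Roberts. Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446, 2023.

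P. Dobson, A. Harrison, T. Klatzer, G. O. Roberts, J. M. Sanz-Serna and K. C. Zygalakis. Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727, 2026.

S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

B. Jourdain, T. Lelièvre and B. Miasojedow. Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. *Bernoulli*, 2014.

Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

S. Liu and X. T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763, 2026.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.

M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.*, 2016.

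N. S. Pillai. Optimal scaling for the proximal Langevin algorithm in high dimensions. *J. Mach. Learn. Res.*, 2024. arXiv:2204.10793.

N. S. Pillai, A. M. Stuart and A. H. Thiéry. Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.*, 2012.

S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.

Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 1997.

G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B*, 1998.

G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.
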